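\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\mas}{\mathsf{m}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\Tb}{\bar T}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Exploration bonuses under graph feedback:\\ halfway between the independence number and the MAS number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For stochastic contextual bandits with $M$ contexts and a directed feedback graph $G$, Wen, Han and Zhou identified the regret rate $\sqrt{\beta_M(G)T}$, where $\beta_1(G)$ is the independence number. They asked whether algorithms without forced exploration, such as UCB, must instead pay for the maximum acyclic subgraph (MAS) number $\mas(G)$. We study this question for all policies that maximize an empirical mean plus a nonincreasing function of the number of observations. For rewards with fixed conditional means, we show that on \emph{every} graph each such policy has regret $\widetilde\Omega((\beta_M(G)\mas(G))^{1/4}\sqrt T)$, and that UCB has regret $\widetilde\Omega(\sqrt{\mas(G)T})$. The first bound is attained on all acyclic and all transitively closed graphs, by a bonus that is inflated and then cut off. For one-sided feedback with $K$ actions and two contexts, it also holds for i.i.d.\ rewards. There the best bonus has regret $\widetilde\Theta(K^{1/4}\sqrt T)$, whereas the minimax regret is $\widetilde\Theta(\sqrt T)$.
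\end{abstract}

\section{Introduction}

Many decisions reveal more than their own reward. A retailer who stocks some quantity learns the profit of every smaller stock, and a bidder may learn the outcome of every higher bid \cite{HZW20}. A directed feedback graph records which actions reveal which \cite{MS11}. For the contextual version of this model, Wen, Han and Zhou \cite{WHZ24} introduced a quantity $\beta_M(G)$ that grows from the independence number $\alpha(G)$ to the MAS number $\mas(G)$ as contexts are added. They proved a minimax lower bound $\Omega(\sqrt{\beta_M(G)T})$, and matched it in several cases with elimination algorithms that use the graph to schedule exploration.

A simpler approach adds a bonus to each empirical mean, plays the maximizer, and records whatever it happens to observe. The standard example is UCB, whose known guarantee on directed graphs is $\widetilde O(\sqrt{\mas(G)T})$ \cite{LTW20,Dann20}. For one-sided feedback we have $\alpha(G)=1$ and $\mas(G)=K$, so this guarantee is no better than with bandit feedback. It is asked in \cite[Section 4.4]{WHZ24} whether the MAS number is inherent to algorithms without forced exploration.

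We show that a polynomial dependence on $\mas(G)$ is unavoidable for every bonus on every graph. For UCB the known guarantee cannot be improved. A different bonus recovers half of the loss on a logarithmic scale, and no bonus recovers more.

\subsection{Notations}

The graph $G$ has vertex set $[K]$, with $K\ge2$, and contains all self-loops. We say that $u$ \emph{observes} $v$ if $u\to v$. Self-loops are ignored when speaking of independent sets, paths and cycles. The MAS number $\mas=\mas(G)$ is the largest size of a set inducing an acyclic subgraph. Following \cite{WHZ24}, let
\[
\beta=\beta_M(G)=\max\Big\{\sum_{c=1}^M|I_c| : I_1,\dots,I_M\text{ disjoint and independent, no edge from $I_i$ to $I_j$ for $i<j$}\Big\}.
\]
Two actions are \emph{twins} if they have the same in-neighbors, and $\kk=\kk(G)$ is the number of twin classes. Twins observe each other, so $\alpha\le\beta\le\mas\le\kk\le K$. We have $\kk=\mas$ if $G$ is acyclic or transitively closed. The \emph{one-sided graph} has $i\to j$ iff $i\le j$.

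A context sequence is \emph{self-avoiding} if each context occupies an interval of rounds. A \emph{sign} is a uniform element of $\{-1,1\}$. The symbols $O,\Omega$ hide absolute constants, and a tilde also hides powers of $\log(MKT)$. We write $\ell=\lceil\log_2T\rceil$.

\subsection{Our results}

We use the protocol of \cite{WHZ24}. The contexts $c_1,\dots,c_T\in[M]$ are fixed in advance. In round $t$ the learner sees $c_t$, plays $a_t$, and observes $r_{t,c,a}\in[0,1]$ for all $c$ and all $a$ with $a_t\to a$. The regret is $\mathbb E\sum_t(\max_a\mu_{c_t,a}-\mu_{c_t,a_t})$.

The model of \cite{WHZ24} asks that the means do not change with time. We take this to mean
\[
\mathbb E[r_{t,c,a}\mid\text{rounds }1,\dots,t-1\text{ and }a_t]=\mu_{c,a},
\]
and write $\reg_T(\pi;G,M)$ for the worst-case regret of $\pi$ over such rewards and all context sequences. The bandit upper bounds of \cite{LTW20,WHZ24} hold in this generality, with Azuma's inequality in place of Hoeffding's. We call an instance \emph{i.i.d.} if its reward arrays are i.i.d.\ over time. As in \cite{LTW20,Dann20}, rewards within one round may be correlated. By \cite[Theorem 1.1]{WHZ24}, for $T\ge\beta^3$ every policy has regret
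\begin{equation}\label{eq:minimax}
\Omega(\sqrt{\beta T})
\end{equation}
on some i.i.d.\ instance with self-avoiding contexts.

The \emph{count} $n_a$ is the number of earlier rounds in which $a$ was observed, and $\hat\mu_{c,a}$ is the empirical mean of those observations.

\begin{definition}[Bonus policy]
A bonus is a nonincreasing function $b:\{1,2,\dots\}\to\mathbb R$, extended by $b(0)=+\infty$. It may depend on $G$, $M$ and $T$. The policy $\pi_b$ plays an action with the largest index $\hat\mu_{c_t,a}+b(n_a)$. Ties go to the smaller count, and remaining ties are broken arbitrarily.
\end{definition}

This class contains the greedy policy, fixed-horizon UCB with any confidence level, and MOSS \cite{AB09}. Our main result applies to the whole class.

\begin{theorem}[Lower bound for every bonus]\label{thm:all}
For every $G$, every $M\ge1$, every $T\ge K^{20}$ and every bonus $b$,
\[
\reg_T(\pi_b;G,M)=\Omega\big((\beta_M(G)\,\mas(G))^{1/4}\sqrt T\,/\,\ell^{5}\big).
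\]
\end{theorem}

For the usual square-root bonus the loss is larger, and one context suffices. The next statement also covers the anytime choice $L_t=2\log t$ of \cite{ACF02,Caron12}.

\begin{theorem}[UCB pays the MAS number on every graph]\label{thm:ucb}
Let $\pi$ use the bonus $b_t(s)=\sqrt{L_t/s}$ in round $t$, where $1\le L_t\le\ell^2$ for $t\ge2$. For every $G$, $M\ge1$ and $T\ge K^{20}$, we have $\reg_T(\pi;G,M)=\widetilde\Omega(\sqrt{\mas(G)T})$.
\end{theorem}

The exponent $1/4$ in Theorem \ref{thm:all} cannot be improved.

\begin{theorem}[A better bonus]\label{thm:upper}
For every $G$, $M$ and $T\ge K^2$, the bonus \eqref{eq:bonus} satisfies
\[
\reg_T(\pi_b;G,M)=\widetilde O\big((\beta_M(G)\,\kk(G))^{1/4}\sqrt T\big).
\]
\end{theorem}

\begin{corollary}[The best bonus]\label{cor}
If $G$ is acyclic or transitively closed and $T\ge K^{20}$, then for every $M$,
\[
\inf_b\reg_T(\pi_b;G,M)=\widetilde\Theta\big((\beta_M(G)\,\mas(G))^{1/4}\sqrt T\big).
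\]
\end{corollary}

On transitively closed graphs the minimax regret is $\widetilde\Theta(\sqrt{\beta T})$ \cite[Corollary 2]{WHZ24}. The regret of the best bonus is therefore the geometric mean of the minimax regret and the regret of UCB.

The instances behind Theorems \ref{thm:all} and \ref{thm:ucb} switch the noise on and off according to the history. For one-sided feedback with two contexts, we obtain the bound of Theorem \ref{thm:all} without this freedom.

\begin{theorem}[I.i.d.\ rewards]\label{thm:iid}
Let $G$ be the one-sided graph, $M=2$ and $T\ge K^{20}$. Every bonus policy has regret $\widetilde\Omega(K^{1/4}\sqrt T)$ on some i.i.d.\ instance with self-avoiding contexts.
\end{theorem}

Here $\beta=2$ and $\kk=K$. So Theorem \ref{thm:upper} matches this bound, while the minimax regret is $\widetilde\Theta(\sqrt T)$.

\subsection{Related work}

UCB \cite{ACF02} was extended to side observations in \cite{Caron12}. Lykouris, Tardos and Wali \cite{LTW20} bounded its regret through the independence number on undirected graphs, and showed with a star that it cannot exploit a small dominating set. Dann et al.\ \cite{Dann20} proved the MAS bound for optimistic algorithms on directed graphs, together with a minimax lower bound in terms of $\alpha$. The MAS number also appears in the analyses of Exp3-SET \cite{Alon17} and Thompson sampling \cite{LZS18}, where added exploration replaces it by $\alpha$. Suboptimality of UCB in the different setting of combinatorial bandits is shown in \cite{WHZ25}. We know of no published lower bound in the present model that separates bonus policies polynomially from \eqref{eq:minimax} at long horizons.

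Several of our tools are borrowed. Cutting off a bonus at a fixed count is the idea of MOSS \cite{AB09}. Our graph decompositions use ball growing \cite{Awe85} and the choice of a dyadic scale familiar from unique coverage \cite{DFHS08}. Lemma \ref{lem:flat} uses the context order of the hard instance in \cite{WHZ24}, and a discrete form of Riesz's rising sun argument. Lemma \ref{lem:count} ends with a Tur\'an-type argument, a standard device for feedback graphs \cite{Alon17,CHK16}.

\section{Hard instances and the regret lower bounds}\label{sec:lower}

The exponent $1/4$ comes from a conflict between two requirements. Ignore logarithms, and suppose that a policy has regret $R$. It must resolve gaps of size $R/T$, so its bonus cannot vanish before the count $N\approx T^2/R^2$. Let $\theta$ be the size of the bonus near this count.

A large $\theta$ wastes plays. Actions with gap $\theta$ are explored until their count is $N$, which can cost $\beta N\theta$. A small $\theta$ lets the noise control the order of play. A fluctuation can then keep an action on top for $\theta^{-2}$ plays, and we make this happen to about $\mas$ actions in turn, least informative first. That costs $\mas/\theta$. Multiplying the two costs gives $R^2\gtrsim\beta\,\mas\,T^2/R^2$.

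In this section and Appendix \ref{app:lower} we assume $K\le T^{0.05}$. We also assume that $T$ exceeds a large absolute constant, since \eqref{eq:minimax} covers bounded $T$. Put
\[
\Tb=\lfloor T/2\rfloor,\qquad g=\lceil T^{0.3}\rceil,\qquad q=\lceil T^{0.53}\rceil,\qquad D=\lceil T^{0.71}\rceil .
\]

\subsection{Every good bonus is flat somewhere}

\begin{definition}[Flat count]
Let $\theta>0$ and $0<\kappa\le T^{-0.45}$. An integer $n\in[\kappa^{-2},T/4]$ is $(\theta,\kappa)$-flat for $b$ if
\begin{gather}
b(q)\le b(\Tb)+\tfrac14,\qquad b(n+D)\ge b(\Tb)+\theta,\label{eq:size}\\
b(n)-b(n+e)\le\kappa e/n\quad\text{for all integers }0\le e\le\kappa^{-2}.\label{eq:flat}
\end{gather}
\end{definition}

Note that \eqref{eq:size} forces $\theta\le1/4$.

\begin{lemma}[Existence of flat counts]\label{lem:flat}
Let $\mas\ge2$ and $\sqrt{\beta T}\le R\le(\beta\mas)^{1/4}\sqrt T$, and put $N=\lceil T^2/(\ell^4R^2)\rceil$. Suppose that $\pi_b$ has regret at most $R$ on every i.i.d.\ instance with self-avoiding contexts. Then there is a $\theta$ with
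\begin{equation}\label{eq:theta}
\frac{\ell^2R}{T}\le\theta\le\frac{5\ell^4R^3}{\beta T^2}
\end{equation}
such that at least $N/(5\ell)$ even integers in $[2N,3N]$ are $(\theta,100\ell\theta)$-flat for $b$.
\end{lemma}

\subsection{Cascades at a flat count}

\begin{proposition}[Cascade on any graph]\label{prop:any}
Let $\mas\ge\ell^4\alpha$. Consider a policy that uses a bonus $b_t$ in round $t$, and suppose that $n$ is $(\theta,\kappa)$-flat for every $b_t$ with $t\ge2$. Then on some instance with one context its regret is
\[
\Omega\Big(\theta\min\Big\{T,\ \frac{\mas}{\kappa^2\ell^{11}}\Big\}\Big).
\]
\end{proposition}

The instance first leads the policy to observe many actions about $n$ times each while hardly playing them. The key step is an amplification along edges. While $u$ is played $x$ times, the reward sum of an out-neighbor $v$ can rise by about $\sqrt x$. By flatness, $v$ then needs about $\sqrt x/\kappa$ plays to come down again, which is more than $x$ until $x\approx\kappa^{-2}$. A small fluctuation at the start of a short path thus forces nearly $\kappa^{-2}$ plays of each action beyond its end. We pack such structures into an acyclic subgraph so that earlier ones never observe later ones.

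With i.i.d.\ rewards the noise cannot be stopped at a convenient height. Instead we let all actions load on one noise sequence, with coefficients of alternating sign and size. Bringing one index down then drives a later index up.

\begin{proposition}[Cascade with i.i.d.\ rewards]\label{prop:iid}
Let $G$ be the one-sided graph, $K\ge\ell^5$ and $M=2$. Let $b,N,\theta$ be as in Lemma \ref{lem:flat}, and put $\kappa=100\ell\theta$. Then on some i.i.d.\ instance with self-avoiding contexts, $\pi_b$ has regret
\[
\Omega\Big(\frac\theta\ell\min\Big\{T,\ \frac{K}{\kappa^2\ell^{39}}\Big\}\Big).
\]
\end{proposition}

The lemma and both propositions are proved in Appendix \ref{app:lower}.

\begin{proof}[Proof of Theorem \ref{thm:all}]
If $\mas<\ell^4\alpha$, use \eqref{eq:minimax}. Otherwise let $R=\max\{\reg_T(\pi_b;G,M),\sqrt{\beta T}\}$. By \eqref{eq:minimax} it suffices to bound $R$ from below, so assume $R\le(\beta\mas)^{1/4}\sqrt T$. Lemma \ref{lem:flat} and Proposition \ref{prop:any} give
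\[
R=\Omega\big(\min\{\theta T,\ \mas/(\theta\ell^{13})\}\big).
\]
Since $\theta T\ge\ell^2R$, the second term is the minimum. The upper bound in \eqref{eq:theta} now gives $R^4=\Omega(\beta\mas T^2/\ell^{17})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ucb}]
Again we may assume $\mas\ge\ell^4\alpha$. The count $n=\lceil T/\mas\rceil$ is $(\theta,\kappa)$-flat for each $b_t$, with $\theta=1/(2\sqrt n)$ and $\kappa=\ell/\sqrt n$. Proposition \ref{prop:any} gives regret $\Omega(\sqrt{\mas T}/\ell^{13})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
If $K<\ell^5$, use \eqref{eq:minimax}. Otherwise argue as for Theorem \ref{thm:all}, taking the worst case over i.i.d.\ instances with self-avoiding contexts. Proposition \ref{prop:iid} gives $R=\Omega(\min\{\theta T/\ell,\ K/(\theta\ell^{42})\})$. By \eqref{eq:theta}, $R^4=\Omega(KT^2/\ell^{46})$.
\end{proof}

\section{A bonus achieving the regret upper bound}\label{sec:upper}

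The lower bound suggests a bonus that is steep at all counts where gaps still matter, and small afterwards. Let
\begin{equation}\label{eq:bonus}
b(s)=\sqrt{\frac Ls}+\lambda\Big(\frac1{\sqrt s}-\frac1{\sqrt{n_0}}\Big)_{+},
\end{equation}
where $L=2\log(MKT)$, $\lambda=10\sqrt{L\kk/\beta}$ and $n_0=\lceil T/\sqrt{\beta\kk}\rceil$. The policy uses the graph only through the two numbers $\beta$ and $\kk$.

Let $\mathcal E$ be the event that, for all $c$, $a$ and $d$, every sum of $d$ consecutive observations of $(c,a)$ is within $\sqrt{Ld}$ of $d\mu_{c,a}$. The Azuma--Hoeffding inequality and a union bound give $\mathbb P(\mathcal E^c)\le2MKT^2e^{-2L}\le2/T^2$.

\begin{lemma}[Plays at one scale]\label{lem:count}
On $\mathcal E$, for each $s\ge1$, there are $O(\kk+\beta s\ell)$ rounds in which the played action has a count in $[s,2s)\cap[1,n_0)$.
\end{lemma}

Because the bonus is steep, noise can hold up an index for only about $s\beta/\kk$ observations. We charge that many plays to each twin class. Every other play is followed by a later play of the same class, which limits how often the class was observed in between. These limits let us extract the ordered independent sets that define $\beta$. The details are in Appendix \ref{app:upper}.

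\begin{proof}[Proof of Theorem \ref{thm:upper}]
On $\mathcal E$, every index is at least the true mean. So a play at count $x\ge1$ costs at most $b(x)+\sqrt{L/x}$. There are at most $\kk$ plays at count $0$. Plays at counts of at least $n_0$ cost at most $2T\sqrt{L/n_0}$ in total. A play counted in Lemma \ref{lem:count} costs at most $\min\{1,1.2\lambda/\sqrt s\}$. Summing over the powers of two $s<n_0$, the regret is
\[
O\big(\kk\ell+\beta\ell\lambda\sqrt{n_0}+T\sqrt{L/n_0}\big)=O\big(\ell\sqrt L\,(\beta\kk)^{1/4}\sqrt T\big).\qedhere
\]
\end{proof}

\section{Discussions}

\subsection{The noise model}

In Proposition \ref{prop:any}, the rewards of different actions are conditionally independent given the past, and only their variances depend on it. If ties are broken deterministically, the learner's actions are functions of past rewards. The hard instance is then a stochastic process that can be drawn before play begins. We have not proved Theorems \ref{thm:all} and \ref{thm:ucb} for i.i.d.\ rewards on general graphs.

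\subsection{Gap between upper and lower bounds}

On a general graph, the regret of the best bonus lies between $(\beta\mas)^{1/4}\sqrt T$ and $\min\{(\beta\kk)^{1/4},\sqrt{\mas}\}\sqrt T$, up to logarithms. These can differ when $\kk\gg\mas$. Our lower bound uses one acyclic subgraph at one flat count, and a graph with many cycles may allow further cascades at other counts.

\subsection{Other open problems}

\paragraph{Richer indices.} Theorem \ref{thm:all} does not cover bonuses that are random, or that depend on the round or on the observed rewards. It would be interesting to know which of these freedoms suffices to reach $\sqrt{\beta T}$.

\paragraph{Short horizons.} We did not optimize the condition $T\ge K^{20}$ or the powers of $\ell$. The best bonus for small $T$ is unknown.

\appendix
\section{Auxiliary Lemmas}

We use optional skipping in the following form. Suppose that each fresh sign is assigned, before it is drawn, to at most one of several lists, and that the lists are completed with further fresh signs. Then the lists are independent i.i.d.\ sign sequences.

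\begin{lemma}[Random walks]\label{lem:walk}
Let $Y$ be a simple random walk started at $0$, and let $z\ge1$ be an integer.
\begin{enumerate}
\item[(i)] $Y$ fails to reach $z$ within $s$ steps with probability $O(z/\sqrt s)$.
\item[(ii)] For large $N$ and even $n\in[2N,3N]$, with probability $\Omega(1/N)$ the walk is positive on $[N/2,n)$ and $Y(n)=0$.
\item[(iii)] Let $h(z)$ be the maximum of $Y(s')-Y(s)$ over $s\le s'$ preceding the first visit to $-z$. Then $\mathbb E(h(z)+2)^{-1/2}\le0.89z^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the reflection principle.

For (ii), a walk at $y>0$ first hits $0$ after exactly $r$ steps with probability $(y/r)\mathbb P(Y(r)=y)$ \cite[Chapter III]{Feller}. Condition on $Y(\lceil N/2\rceil)=y$. By the local limit theorem, each $y\in[\sqrt N,2\sqrt N]$ of the right parity contributes $\Omega(N^{-3/2})$.

For (iii), from each new minimum the walk falls by one before rising by $y$ with probability $y/(y+1)$. So $\mathbb P(h(z)<y)=(y/(y+1))^z$ for integers $y\ge1$, and $\mathbb P(h(z)+2\le v)\le e^{-z/v}$ for all $v>0$. Hence $z/(h(z)+2)$ is stochastically dominated by a standard exponential variable, whose square root has mean $\sqrt\pi/2<0.89$.
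\end{proof}

\begin{lemma}[Sources]\label{lem:sources}
An acyclic graph on $p$ vertices has disjoint vertex sets $Q,V$ with $|Q|+|V|=\Omega(p/\log(2p))$ and the following properties. No vertex of $Q$ is observed by another vertex of $Q\cup V$. Each vertex of $V$ is observed by exactly one vertex of $Q$.
\end{lemma}

\begin{proof}
Let $\Gamma(v)$ consist of $v$ and its in- and out-neighbors. Give the vertices independent exponential alarms of rate one. All vertices start alive. When the alarm of a live vertex $u$ rings, $u$ is selected and all of $\Gamma(u)$ dies. The selected vertices form an independent set.

Call $v$ \emph{served} if it dies through the selection of itself or of an in-neighbor. Each selected vertex is uniform among the live ones, so it kills equally many in- and out-neighbors in expectation. The expected number of served vertices is therefore at least $p/2$.

Let $\rho_v$ be the death time of $v$, and let $f_v(t)$ be the number of live vertices in $\Gamma(v)$ at time $t$. Selections in $\Gamma(v)$ occur at the nonincreasing rate $f_v$, and the first occurs at $\rho_v$. Thus $\mathbb E[\rho_vf_v(\rho_v)]\le\mathbb E\int_0^{\rho_v}f_v=1$. Each of the three events
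\[
\rho_vf_v(\rho_v)>10,\qquad \rho_v>10,\qquad \rho_v<1/(10p)
\]
has probability at most $1/10$. So in expectation at least $p/5$ served vertices avoid all three.

For such a vertex $v$, with conditional probability at least $e^{-10}$ nothing in $\Gamma(v)$ is selected during $(\rho_v,2\rho_v]$. The interval $[\rho_v,2\rho_v]$ contains one of $O(\log(2p))$ fixed integer powers of two. Hence, for some such time $t$ and some outcome, $\Omega(p/\log(2p))$ served vertices $v$ have exactly one vertex of $\Gamma(v)$ selected by time $t$. Let $Q$ be the set selected by time $t$, and let $V$ consist of those $v$ that are not in $Q$.
\end{proof}

A \emph{cluster} is a vertex set with a root from which all its vertices can be reached inside the set. The \emph{depth} of a vertex is the number of edges of a longest such path. In an acyclic graph, every edge inside a cluster leads to a larger depth.

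\begin{lemma}[Clusters]\label{lem:clusters}
An acyclic graph with fewer than $2^\ell$ vertices can be partitioned into clusters $V_1,\dots,V_r$ and a remainder, so that:
\begin{enumerate}
\item[(i)] there is no edge from $V_i$ to $V_j$ for $i<j$;
\item[(ii)] all depths are at most $\ell^2$, and at least half of each cluster has depth at least $\ell$;
\item[(iii)] the remainder is a union of $\ell^2$ independent sets.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the remaining graph has a path with $\ell^2$ edges. Choose a vertex $u_0$ whose longest outgoing path $u_0,\dots,u_{\ell^2}$ has exactly that length. For $0\le j\le\ell$, let $X_j$ be the set of remaining vertices reachable from $u_{j\ell}$. These sets are nonempty and decreasing, so $|X_{j+1}|\ge|X_j|/2$ for some $j<\ell$. Remove $X_j$ as the next cluster, with root $u_{j\ell}$. It has no edges to the vertices that remain, and all of $X_{j+1}$ has depth at least $\ell$. When no such path is left, group the remaining vertices by the length of their longest outgoing path.
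\end{proof}

\section{Deferred Proofs for the Lower Bounds}\label{app:lower}

A \emph{zero action} is one whose reward under the current context is identically $0$.

\subsection{Proof of Lemma \ref{lem:flat}}

Shift $b$ so that $b(\Tb)=0$, and put $\Delta=\ell^2R/T$, so that $N=\lceil\Delta^{-2}\rceil$. The bounds on $R$ give
\[
4R\le q,\qquad T^{0.94}\le N\le 2T/(\beta\ell^4).
\]
Since $\mas\ge2$, there are actions $a,a'$ with $a'\not\to a$. We test the policy on three instances. When the rewards are deterministic, we fix a run whose regret is at most $R$.

\paragraph{Test 1: $b(q)\le1/4$.} Let $a'$ pay $1/4$ and let all other actions pay $0$. The others are played at most $4R$ times, so $n_a\le q$ throughout, and $a'$ is played at some count of at least $\Tb$. Comparing indices in that round gives the claim.

\paragraph{Test 2: $b(4N)\ge\Delta$.} Suppose not. Let $a$ pay $\frac12+\Delta+\frac14\xi_t$ for i.i.d.\ signs $\xi_t$, let $a'$ pay $\frac12$, and let the rest pay $0$. During the first $\Tb$ rounds the index of $a'$ is at least $\frac12$. So by Test 1, zero actions are played at most $Kq<N$ times in these rounds.

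Since $N\Delta^2\le2$, Donsker's theorem shows that with probability $\Omega(1)$ the empirical mean of $a$ is at most $\frac12-\Delta$ at all counts in $[4N,8N]$. In that case $a$ is not played at these counts during the first $\Tb$ rounds, and zero actions cannot carry its count past them. So $a$ is played at most $4N$ times in these rounds. The regret is $\Omega(\Delta T)>R$, a contradiction.

\paragraph{Test 3: $b(N)\le\theta_0:=5R/(\beta N)$.} Suppose not. Then $\theta_0<1/4$ by Test 1. Choose sets $I_1,\dots,I_M$ as in the definition of $\beta$, of total size at least $\beta/2$, and an action $a^\star$ that observes none of their members. If $\beta\ge2$, remove $a^\star$ from the first nonempty set of an optimal family. If $\beta=1$, take $a^\star=a'$ and $I_1=\{a\}$.

Under context $c$, let $a^\star$ pay $\frac12+\theta_0$, let $I_c$ pay $\frac12$, and let the rest pay $0$. Present the contexts in increasing order. Context $c\ge2$ lasts $|I_c|N$ rounds, which leaves at least $3T/4$ rounds for context $1$.

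There are at most $2R\le N/2$ plays of zero actions, and at most $R/\theta_0\le T/20$ suboptimal plays. So $a^\star$ is played at a count of at least $\Tb$ already under context $1$. If this happens under context $c$, every $v\in I_c$ has count above $N$ at that moment. Only zero actions and plays of $v$ under context $c$ have observed $v$ by then, so context $c$ costs at least $\theta_0|I_c|N/2$. The same bound holds if $a^\star$ is never played under a context $c\ge2$. The total is at least $\theta_0\beta N/4>R$, a contradiction.

\paragraph{Finding flat counts.} Let $u=\lfloor N/\ell\rfloor$ and $s_j=2N+ju$ for $0\le j\le\ell$. All values $b(s_j)$ lie in $[\Delta,1/4]$, and $2^\ell\Delta>1$. So $b(s_j)\le2b(s_{j+1})$ for some $j<\ell$. Put $\theta=b(s_{j+1})$ and $\kappa=100\ell\theta$. Tests 2 and 3 give \eqref{eq:theta}. It follows that
\[
\kappa\le500\ell^5K^{3/4}T^{-1/2}\le T^{-0.45},\qquad \max\{\kappa^{-2},D\}\le u/2 .
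\]
Thus every $n\in[s_j,s_j+u/2]$ lies in $[\kappa^{-2},T/4]$ and satisfies \eqref{eq:size}.

Scan these integers from left to right. Whenever $n$ violates \eqref{eq:flat} for some $e$, record the interval $[n,n+e)$ and continue from $n+e$. The recorded intervals are disjoint, lie in $[s_j,s_{j+1})$, and cover all violators. Across each of them, $b$ falls by at least $\kappa/(3N)$ times its length. The total fall is at most $\theta$, so there are at most $0.03N/\ell$ violators. This leaves at least $N/(5\ell)$ even flat counts. \qed

\subsection{Proof of Proposition \ref{prop:any}}

\paragraph{The instance.} Take an acyclic set of size $\mas$ and remove a sink $a^\star$. Apply Lemma \ref{lem:sources} to the rest, and then Lemma \ref{lem:clusters} to $V$. We call the members of $Q$ \emph{sources}. The sources and the remainder contain at most $(\ell^2+1)\alpha$ vertices. So $\Omega(\mas/\ell)$ cluster vertices have depth at least $\ell$.

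Action $a^\star$ pays $\frac12+\frac\theta2$, and the sources pay $\frac12$. A cluster vertex $v$ pays $\frac12-\frac1n+\frac18\xi_{t,v}$, where $\xi_{t,v}$ is a fresh sign while $v$ is \emph{noisy} and is $0$ otherwise. All other actions pay $0$. Let $Z_v$ be the sum of the signs of $v$ observed so far. Define
\[
\delta_d=\min\Big\{2^dg,\Big\lfloor\frac1{\kappa\ell^{10}}\Big\rfloor\Big\},\qquad H_d=\sum_{i=0}^d\delta_i,\qquad \tau_d=\ell^5H_d^2,\qquad E_d=\Big\lfloor\frac{\delta_d}{20\kappa}\Big\rfloor,
\]
with $H_{-1}=0$. Then $\delta_0=g$, and $H_{d+1}\le2\ell^2\delta_d$ for $d\le\ell^2$. Hence, for these $d$,
\begin{equation}\label{eq:params}
\tau_d\le\tau_{d+1}\le E_d/4,\qquad Kq\le E_d/4,\qquad H_d\le1/\kappa,\qquad D+E_d\le\kappa^{-2}.
\end{equation}

There is one stage for each cluster, in the order $V_1,\dots,V_r$. The first stage starts once every source has been played $n$ times. When stage $i$ starts, all of $V_i$ becomes noisy. A vertex $v$ of depth $d$ permanently stops being noisy when $Z_v=H_d$, or when $\tau_d$ of its signs have been observed. The stage ends with the first play of a source after the root has been observed $\tau_0$ times in the stage. Noisiness is determined by the past, so the conditional means are constant.

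\paragraph{Step 1: counts.} We show that until the last stage ends, each source has count at most $n+D$, and so does each cluster vertex up to the start of its stage. We argue by induction on the round.

While the bound holds for the sources, \eqref{eq:size} implies that zero actions are played only at counts below $q$, and $a^\star$ only at counts below $\Tb$. So there are at most $Kq$ plays of zero actions.

Write $\nu_a$ for the number of plays of $a$. A source $p$ satisfies $\nu_p\le n_p\le\nu_p+Kq$, and it is played only when its count is smallest among the sources. So the numbers $\nu_p$ differ by at most $Kq+1$. In one stage, the source observing the root is played at most $\tau_0+1$ times. Therefore
\[
n_p\le n+O(K^2q+K\tau_0)\le n+D/2 .
\]

Before its stage, a cluster vertex $v$ has a smaller empirical mean than its source $p$. So it is played only if $n_v=0$ or $n_v<n_p$. Since $n_v\ge\nu_p+\nu_v$, this happens at most $Kq$ times. The in-neighbors of $v$ are $p$, zero actions, and vertices of the same or later clusters. Hence $n_v\le\nu_p+Kq+K^2q\le n+D$ when its stage starts.

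\paragraph{Step 2: a lifted vertex stays on top.} From the first stage on, all sources and cluster vertices have count at least $n$. Let $v$ have depth $d$ in the current cluster. Every source, every vertex of a later cluster, and every shallower vertex of the current cluster has index at most
\begin{equation}\label{eq:rival}
\frac12+b_t(n)+\frac{H_{d-1}}{8n}.
\end{equation}
Suppose that $Z_v=H_d$ and that $v$ has been observed at most $E_d$ times in this stage. Then $n_v=n+e$ with $e\le D+E_d$. By \eqref{eq:flat}, \eqref{eq:params} and $H_d/n\le\kappa$, the index of $v$ is at least
\[
\frac12+b_t(n)+\frac1n\Big(\frac{H_d}8-1-\frac98\kappa e\Big).
\]
This exceeds \eqref{eq:rival}, because $\kappa e\le\kappa D+\delta_d/20$ and $\kappa D=o(g)$. So in such a round no source is played, and $v$ can be observed only by itself or by a zero action.

\paragraph{Step 3: propagation.} Call a vertex of depth $d$ \emph{lucky} if the walk formed by its observed signs reaches $H_d$ within $\tau_d$ steps. By Lemma \ref{lem:walk}(i), this fails with probability $O(\ell^{-5/2})$.

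Consider a completed stage and a lucky vertex $v$ of depth $d$ in its cluster. Suppose that $v$ is observed at least $\tau_d$ times before the last round of the stage. That round plays a source, so by Step 2, $v$ has been observed more than $E_d$ times by then. Again by Step 2, it has been played at least $E_d-\tau_d-Kq\ge E_d/2\ge\tau_{d+1}$ times. Its out-neighbors of depth $d+1$ therefore satisfy the same assumption on observations, and the root satisfies it by definition.

Fix a longest path from the root to each vertex. By induction, a vertex is played at least $E_d/2$ times if its stage is completed and its whole path is lucky. A path has at most $\ell^2+1$ vertices, so it is lucky with probability $1-o(1)$. With probability at least $1/2$, at least half of the vertices of depth at least $\ell$ have lucky paths. For these vertices $E_d=\Omega(\kappa^{-2}\ell^{-10})$.

On this event, if all stages end by round $T$, there are $\Omega(\mas\kappa^{-2}\ell^{-11})$ suboptimal plays. Otherwise Step 1 applies throughout, and $a^\star$ is played at most $\Tb$ times. Each suboptimal play costs at least $\theta/2$. \qed

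\subsection{Proof of Proposition \ref{prop:iid}}

We use $T^{0.94}\le N\le\Tb$ and $\theta\ge N^{-1/2}$, which hold by the proof of Lemma \ref{lem:flat}.

\paragraph{The instance.} Let $B=\ell^3$, $k_0=\lfloor(K-2)/(B+1)\rfloor$, $\gamma=g/N$ and $x_k=-k\gamma$. Action $1$ is the \emph{driver}. It is followed by blocks $k_0,k_0-1,\dots,1$, in this order. Each block consists of $B+1$ consecutive actions, which we number $j=0,\dots,B$. An action is \emph{upstream} of all actions that come after it. Let $\sigma_j$ have period four, with
\[
(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=\big(-\tfrac12,\ \tfrac1{100},\ \tfrac12,\ -\tfrac1{100}\big),\qquad \eps_j=\operatorname{sign}(\sigma_j).
\]

The first $N$ rounds have context $1$, under which the driver pays $\frac12$ and the other actions pay $0$. By \eqref{eq:size}, the others are played at most $Kq$ times in these rounds. The remaining rounds have context $2$. With i.i.d.\ signs $\xi_t$, the rewards under context $2$ are
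\begin{align*}
\text{driver:}&\quad \tfrac12+\tfrac14\xi_t,\\
\text{action $j$ of block $k$:}&\quad \tfrac12+\tfrac14\big(x_k+\sigma_j(\xi_t-x_k)+\tfrac\gamma4\mathbf 1\{j=0\}\big),\\
\text{action $K$:}&\quad \tfrac12+\tfrac\theta2,
\end{align*}
and any leftover action pays $0$. Under context $2$, every action other than $K$ has gap at least $\theta/2$.

\paragraph{Step 1: a favorable event.} Let $Y$ be the walk of the signs observed by the driver. For an even flat count $n\in[2N,3N]$, consider the event that $Y>0$ on $[N/2,n)$, that $Y(n)=0$, and that $Y$ then reaches $-4Kg$ within $D/2$ further steps. These events are disjoint. Each has probability $\Omega(1/N)$ by Lemma \ref{lem:walk}, since $(Kg)^2=o(D)$. So one of them occurs with probability $\Omega(1/\ell)$. Let $n$ denote its count.

By Hoeffding's inequality, the following hold with probability $1-o(1/\ell)$.
\begin{itemize}
\item For each action and each $s$, the first $s$ observed signs sum to at most $\ell\sqrt s$ in absolute value.
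\item For each $a$, the signs of the context-$1$ rounds with $1<a_t\le a$ sum to at most $\ell\sqrt{Kq}\le T^{0.295}$ in absolute value.
\end{itemize}

For action $j$ of a block, let $w_j$ be the walk of the signs $\eps_j\xi_t$ from the context-$2$ rounds in which it is played. These walks are independent. Let $h_j(z)$ be the quantity in Lemma \ref{lem:walk}(iii) for $w_j$. Call the block \emph{good} if the following hold for every power of two $z\le2T$.
\begin{enumerate}
\item[(G1)] Each $w_j$ reaches $-z$ within $\ell^{10}z^2$ steps.
\item[(G2)] For each odd $i\le B-2\ell$, the sequence defined by $z_0=z$ and $z_{u+1}=\lceil0.9(h_{i+2u}(z_u)+2)\rceil$ satisfies $\min_{u\le\ell}z_u\ge z/\ell^{10}$ and $z_\ell\ge8z$.
\end{enumerate}
By Lemma \ref{lem:walk}(iii), $0.94^{-u}z_u^{-1/2}$ is a supermartingale. Together with Lemma \ref{lem:walk}(i), this shows that each of the $O(\ell^4)$ requirements fails with probability $O(\ell^{-5})$. Blocks are independent and $k_0\ge\ell$, so at least half of them are good with probability $1-o(1/\ell)$.

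From now on we work on the intersection of these events, which has probability $\Omega(1/\ell)$. We consider only context-$2$ rounds. Let $t_k$ be the first round in which the driver is played with a count $s\ge n$ satisfying $Y(s)\le x_ks$. Up to round $t_{k_0}$, the driver's count is at most $n+D/2$. Up to round $t_k$, we have $Y(s)\ge x_ks-1$.

\paragraph{Step 2: blocks wait for their turn.} Put $x_0=0$. We claim that no block $k'\ge k$ is played as long as $Y(s)/s$ has stayed at least $x_{k-1}-\gamma/4$, where $s\ge N/2$ is the driver's count.

Consider the first such play, and let $\Psi=Y(s)-x_{k'}s\ge\frac34\gamma s$. The played action has observed the driver's rounds and at most $Kq$ context-$1$ rounds. So its sum of $\xi_t-x_{k'}$ is within $2T^{0.295}$ of $\Psi$. Since $\gamma s\ge g/2$,
\[
\frac\gamma4+\frac{\Psi+2T^{0.295}}{2s}<\frac\Psi s .
\]
Its empirical mean is thus below the driver's, and its bonus is no larger. This is a contradiction.

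Consequently, no block is played while $s<n$, and no block upstream of block $k$ is played before $t_k$.

\paragraph{Step 3: inequalities within a block.} Fix a good block $k$ with $t_k\le T$. We will show that it is played at least $W=\kappa^{-2}\ell^{-36}$ times. Suppose not. Let $\nu_j$ be the number of context-$2$ plays of its action $j$ before $t_k$, and put
\[
\Sigma_j=\sum_{i\le j}\nu_i,\qquad e_j=T^{0.295}+\kappa\Sigma_j,\qquad A_j=-\min_{s\le\nu_j}w_j(s).
\]

Consider the start of a round $t\le t_k$ in which the driver's count is $s\ge n$. Then $s\le n_j\le n+D+\Sigma_j\le2n$. Let $w_j[t]$ be the current position of $w_j$. Let $S_j$ be the sum of $\xi-x_k$ over the observations of $j$, and let $S_{-1}\ge-1$ be the same sum for the driver. If $U_j$ is the index of $j$, put $X_j=n_j\big(4(U_j-\frac12-b(s))-x_k\big)$. The policy compares the values $X_j/n_j$, and the driver's value is $S_{-1}/s$. By \eqref{eq:flat} and $|x_k|\le\kappa$,
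\begin{equation}\label{eq:rec}
\eps_jS_j=\eps_jS_{j-1}+w_j[t]+O(e_j),\qquad X_j=\sigma_jS_j+\tfrac\gamma4n_j\mathbf 1\{j=0\}+O(e_j).
\end{equation}
We record three facts.
\begin{enumerate}
\item[(a)] If $j\ge1$ is played, then $\eps_jS_j\ge-O(e_j)$.
\item[(b)] At $t_k$, we have $\eps_jS_j\le O(e_j)$ for all $j$, and $\eps_0S_0\le-g+O(e_0)$.
\item[(c)] If an action upstream of $j$ is played in round $t$, then $w_j[t]\le w_j[t']+O(e_j)$ for all $t'\le t$.
\end{enumerate}
Facts (a) and (b) follow from \eqref{eq:rec} by comparison with the driver, using $S_{-1}\in[-1,0]$ at $t_k$ and $\gamma n_0\ge2g$.

For (c), split the plays of $j$ in $[t',t)$ into groups separated by upstream plays. Upstream indices do not change during a group. The index of $j$ is at least their maximum at the start of the group, and at most their maximum at the next upstream play. So it does not rise over the group. Suppose that the group takes the count of $j$ from $y$ to $y'$ and changes $w_j$ by $\delta$. Since the mean of the signs observed by $j$ is at most $\ell/\sqrt N\le\kappa$ in absolute value, we get
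\[
|\sigma_j|\,\delta\le\kappa(y'-y)+8n\,\big(b(y)-b(y')\big).
\]
The intervals $[y,y')$ are disjoint and lie in $[n,n+D+\Sigma_j]$. Summing and using \eqref{eq:flat} proves (c).

\paragraph{Step 4: amplification.} Let $j<B$ be even. At $t_k$, fact (c) gives $w_j[t_k]\le-A_j+O(e_j)$. Also $\eps_jS_{j-1}\le O(e_j)$; for $j\ge2$ this is (b), because $\eps_j=\eps_{j-1}$. Hence $\eps_jS_j\le-A_j+O(e_j)$. Since $\eps_{j+1}=-\eps_j$, applying (b) and \eqref{eq:rec} to $j+1$ gives $w_{j+1}[t_k]\le\eps_jS_j+O(e_{j+1})$. Therefore
\begin{equation}\label{eq:even}
A_{j+1}\ge A_j-O(e_{j+1})\quad\text{for even }j,\qquad A_1\ge g-O(e_1).
\end{equation}

Now let $j<B$ be odd, and suppose that $A_j\ge z$ for an integer $z\ge1$. There are rounds $t'\le t''<t_k$ in which $j$ is played, with $w_j[t'']-w_j[t']=h_j(z)$. If an upstream action is played between them, move $t'$ to the first play of $j$ after the last such round. By (c), this reduces the difference by at most $O(e_j)$. Now $S_{j-1}$ is constant on $[t',t'']$. So (a) at $t'$ and \eqref{eq:rec} give $\eps_jS_j\ge h_j(z)-O(e_j)$ at $t''$.

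In round $t''$ we also have $X_{j+1}/n_{j+1}\le X_j/n_j$ and $n_{j+1}\le2n_j$. Since $\sigma_{j+1}=50\sigma_j$, it follows from (a) and \eqref{eq:rec} that $\eps_jS_{j+1}\le0.04\,\eps_jS_j+O(e_{j+1})$. Thus $w_{j+1}[t'']\le-0.96\,h_j(z)+O(e_{j+1})$. Combined with \eqref{eq:even}, this gives, for odd $j\le B-2$,
\begin{equation}\label{eq:odd}
A_j\ge z\quad\Longrightarrow\quad A_{j+2}\ge0.96\,h_j(z)-O(e_{j+2}).
\end{equation}

Let $A^*_j=\max\{g,A_0,\dots,A_j\}\le T$. By (G1), $\nu_i\le4\ell^{10}(A_j^*)^2$ for $i\le j$. Using also $\Sigma_j<W$,
\[
e_j\le T^{0.295}+\kappa\sqrt{W\Sigma_j}\le\ell^{-11}A_j^* .
\]

We claim that $A^*_{j+2\ell+1}\ge2A_j^*$ whenever $j+2\ell+1\le B$. Suppose not, and write $A=A_j^*$. Then all errors up to index $j+2\ell+1$ are $O(\ell^{-11}A)$. By \eqref{eq:even}, some odd $i\le j+1$ has $A_i\ge A/2$. Take the power of two $z\in(A/4,A/2]$ and the sequence in (G2). For $u<\ell$ we have $h_{i+2u}(z_u)\ge z_{u+1}-3\ge A/(5\ell^{10})$, which dominates the errors. So \eqref{eq:odd} gives $A_{i+2u}\ge z_u$ by induction. Then $A_{i+2\ell}\ge8z>2A$, a contradiction.

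Applying the claim $\ell$ times gives $A_B^*\ge2^\ell g>T$, which is impossible. Hence block $k$ is played at least $W$ times.

\paragraph{Step 5: regret.} If $t_{k_0}\le T$, the good blocks are played at least $k_0W/2=\Omega(K\kappa^{-2}\ell^{-39})$ times in total. Otherwise the driver's count stays at most $n+D$, and its index stays at least
\[
\tfrac12-K\gamma+b(n+D)>\tfrac12+\tfrac\theta2+b(\Tb).
\]
Action $K$ is observed in every round, so it is not played after round $\Tb$, and the regret is at least $\theta T/4$. Multiplying by the probability $\Omega(1/\ell)$ completes the proof. \qed

\section{Deferred Proof for the Upper Bound}\label{app:upper}

We prove Lemma \ref{lem:count}. Call the rounds in its statement \emph{marked}. Put $w=1+100Ls/\lambda^2=1+s\beta/\kk\le2s$.

\paragraph{Step 1: observations lower an index.} Fix $c$ and $a$, and let $U(x)$ be the index at count $x$. Let $1\le x\le y<n_0$ with $y\in[s,2s)$, and put $d=y-x$. On $\mathcal E$, the empirical means at counts $x$ and $y$ differ by at most $\sqrt L\,d/(y\sqrt x)+\sqrt{Ld}/y$. Also $b(x)-b(y)\ge\lambda d/(2y\sqrt x)$. Since $\lambda\ge10\sqrt L$,
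\[
U(x)-U(y)\ge\frac{\lambda d}{4y^{3/2}}-\frac{\sqrt{Ld}}y\ge\frac\lambda{8y^{3/2}}\Big(d-\frac{16Ly}{\lambda^2}\Big),
\]
where the last step is the AM--GM inequality. Multiply all indices by $8(2s)^{3/2}/\lambda$. In these units, $U(x)-U(y)\ge d-w$.

Let $v_t$ be the rescaled index of the action played in a marked round $t$. Let $t\le t'$ be marked rounds with the same context, and let $a=a_{t'}$. The index of $a$ in round $t$ is at most $v_t$, so
\[
0\le n_a(t')-n_a(t)\le v_t-v_{t'}+w .
\]
In particular, $v_t$ exceeds its running minimum over the marked rounds of its context by at most $w$. Let $z_t$ be the total decrease of this running minimum up to round $t$. Then
\begin{equation}\label{eq:drop}
n_a(t')-n_a(t)\le z_{t'}-z_t+2w .
\end{equation}
Before rescaling, the largest index in a marked round of context $c$ lies between $\max_a\mu_{c,a}$ and $\max_a\mu_{c,a}+1.2\lambda/\sqrt s$. Hence $0\le z_t\le28s$.

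\paragraph{Step 2: assigning plays to scales.} Let $r_i=2^iw$, and let $I$ be the first index with $r_I>28s$, so that $r_I\le56s$. For a twin class $A$ with a marked play, let $t_A$ be the last such round and $c_A$ its context. For $0\le i\le I$, let $t_i(A)$ be the first marked round of context $c_A$ with $z_t\ge r_i\lfloor z_{t_A}/r_i\rfloor$. Put $t_{I+1}(A)=1$. Then
\[
t_{I+1}(A)\le\dots\le t_0(A)\le t_A .
\]
For $0\le i\le I+1$, class $A$ is observed at most $3r_i$ times in $[t_i(A),t_A)$. For $i\le I$ this is \eqref{eq:drop}, and for $i=I+1$ it holds because $A$ has count below $2s$ at $t_A$.

So at most $(3w+1)\kk=O(\kk+\beta s)$ marked plays occur in the intervals $[t_0(A),t_A]$ of their own classes. For $0\le i\le I$, let $\mathcal P_i$ be the set of marked plays that occur in the interval $[t_{i+1}(A),t_i(A))$ of their own class $A$. Since $I=O(\ell)$, it remains to show that $|\mathcal P_i|=O(\beta s)$.

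\paragraph{Step 3: extracting ordered independent sets.} Give a play of class $A$ in $\mathcal P_i$ the label $(c_A,\lfloor z_{t_A}/r_i\rfloor)$. The label determines $t_i(A)$ and $t_{i+1}(A)$. For each context there are $J=r_I/r_i$ possible labels. Choose one of them uniformly, independently for each context. Keep each play with a chosen label independently with probability $p=1/(14r_i)$. Order the chosen labels that occur by their times $t_i$, which are distinct.

Delete a kept play, of class $A$ say, if another kept play with the same or an earlier label observes $A$. Any such play occurs before $t_i(A)\le t_A$. At most $3r_{i+1}=6r_i$ plays with the same label observe $A$, and each is kept with conditional probability $p$. At most $2s$ plays before $t_A$ whose labels belong to other contexts observe $A$, and each is kept with probability $p/J$. So a kept play is deleted with conditional probability at most $6r_ip+2sp/J\le7r_ip=1/2$.

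The surviving plays are of distinct actions, because of the self-loops. Grouped by label, they form at most $M$ independent sets with no edge from an earlier set to a later one. So there are at most $\beta$ of them. Taking expectations gives $|\mathcal P_i|\,p/(2J)\le\beta$, that is, $|\mathcal P_i|\le28r_I\beta=O(\beta s)$. \qed

\end{document}
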